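\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{\textbf{Incomplete Information Linear-Quadratic Mean-Field Games and Their Nash Error Uniformly over Agents and Times}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linear-quadratic mean-field game of Li, Nie, Wang and Yan, with unobserved common noise and with state and control in the diffusion. They bounded by $O(N^{-1/2})$ the gain from a deviation evaluated at time $0$. We bound the expectation of the largest conditional gain over all $N$ agents and all times. Under their standing assumptions, whenever the consistency condition is solvable, this error is at most $N^{-1}\exp((\sqrt{8V}+o(1))\sqrt{\log N})$, with an explicit constant $V$. For constant, nondegenerate coefficients with a unique consistent mean field, this rate is exact, and no decentralized strategies improve the constant $\sqrt{8V}$. We also treat interaction through a network. On regular networks whose degree $d$ grows faster than $\log N$, the limit of the error changes from infinity to zero at $\log d=\sqrt{8V\log N}$. This holds for constant, nondegenerate coefficients under a bound on the closed-loop volatility. A network security model illustrates the results.
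\end{abstract}

\section{Introduction}
Mean-field games (MFGs), which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, provide decentralized strategies for large populations. Huang and Wang \cite{HW} studied a linear-quadratic (LQ) model in which each agent observes its own noise but not the common noise. Li, Nie, Wang and Yan \cite{LNWY} allowed the state, the control and the state-average to enter both diffusion coefficients. Their main result \cite[Theorem 2.3]{LNWY} is that a solution of the consistency condition gives an $\varepsilon$-Nash equilibrium with $\varepsilon=O(N^{-1/2})$.

Sharper statements are known in related models. Huang and Yang \cite{HY} obtained $\varepsilon=O(1/N)$ for LQ games with observed states, where the diffusion depends on the control but not on the state. Wang, Zhang, Fu and Liang \cite{WZFL} found exact equilibria within the class of decentralized strategies. Lacker and Soret \cite[Theorem 2.11]{LS} showed, for a flocking model with additive noise, that the mean-field strategies are $O(d^{-1/2})$-Nash on every graph of minimal degree $d$.

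These results concern the expected gain of a given agent, computed before the game starts. They do not exclude that in almost every play some agent later has a large incentive to deviate. Evaluating gains at the time of the deviation is the idea of contemporaneous $\varepsilon$-equilibria \cite{MPS}. Asking for small realized gains of all players at once is the idea of ex post equilibria of large games \cite{Kalai}. In MFG theory, Kolokoltsov, Li and Yang \cite{KLY} considered $\varepsilon$-equilibria of the subgames starting at each time, and Djete and Touzi \cite{DT} considered approximate equilibria that are uniform over the players and their initial data.

In this paper, $\mathcal R_i(t)$ is the most that agent $i$ can gain by deviating from time $t$ on, given the history of all individual noises. We study
\[
\mathcal E=\E\Big[\max_{1\le i\le N}\ \sup_{0\le t\le T}\mathcal R_i(t)\Big],
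\]
which dominates the usual Nash error. We know of no earlier determination of its order under multiplicative noise. Let $C(t)$ be the matrix multiplying the state in front of the individual noise, and put
\begin{equation}\label{V}
\rho(C)=\max\{|\operatorname{Re}\gamma|:\gamma\text{ is an eigenvalue of }C\},\qquad V=\int_0^T\rho(C(t))^2dt .
\end{equation}
The contributions are as follows.
\begin{itemize}
\item Under the assumptions of \cite[Theorem 2.3]{LNWY}, including solvability of the consistency condition, the same strategies satisfy
\[
\mathcal E\le N^{-1}\exp\big((\sqrt{8V}+o(1))\sqrt{\log N}\big)=N^{-1+o(1)} .
\]
This is a special case of an estimate for general interaction matrices (Theorem \ref{main}).
\item If the coefficients are constant and nondegenerate in the sense of (A4), and the consistent mean field is unique, the matching lower bound holds for \emph{all} decentralized strategies (Theorem \ref{sharp}(i)). In particular, the order $1/N$ cannot be reached.
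\item On $d$-regular networks with $d/\log N\to\infty$, the mean-field strategies have a sharp threshold at $\log d=\sqrt{8V\log N}$ (Theorem \ref{sharp}(ii)). This needs (A4) and a bound on the closed-loop volatility, which holds if the individual diffusion is uncontrolled. For the usual Nash error, $d\to\infty$ is enough.
\item The proofs use the feedback form of the strategies. The formula in \cite[Theorem 3.1]{LNWY} needs a correction, which we give in Theorem \ref{feedback}. For the couplings treated in \cite[Theorem 3.3]{LNWY}, we obtain a unique consistent mean field without the sign condition imposed there (Theorem \ref{solv}).
\end{itemize}
Informally, the state-average has an error of size $N^{-1/2}$, which enters each state and is multiplied by that agent's own noise. The largest of the $N$ multipliers is about $e^{\sqrt{2V\log N}}$, and the gain is quadratic in the result.

Section \ref{s2} formulates the game and proves the upper bound. Section \ref{s3} derives the feedback strategies. Section \ref{s4} proves the lower bound, and Section \ref{s5} treats the network security model.

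\section{Incomplete Information LQ MFGs}\label{s2}
Let $W_0,W_1,\dots,W_N$ be independent scalar Brownian motions on $[0,T]$, where $W_0$ is the common noise. Let $\mathcal F^{W_i}_t$ and $\mathcal G_t$ be the augmented filtrations of $W_i$ and of $(W_1,\dots,W_N)$. We write $\E_t=\E[\,\cdot\,|\mathcal G_t]$ and, for a process $f$,
\[
\hat f(t)=\E_tf(t),\qquad \|f\|_t^2=\E_t\int_t^T|f(s)|^2ds,\qquad \tn{f}_t^2=\E_t\sup_{t\le s\le T}|f(s)|^2 .
\]
The centralized set $\mathcal U^c$ and the decentralized set $\mathcal U_i$ consist of the square-integrable $\mathbb R^k$-valued processes that are progressive for $\mathcal G_t$ and for $\mathcal F_t^{W_i}$, respectively.

An \emph{interaction matrix} is an $N\times N$ matrix $\omega$ with nonnegative entries and row sums $1$. For a family $f=(f_1,\dots,f_N)$ and $p\ge2$, put
\[
(\omega f)_i=\sum_j\omega_{ij}f_j,\qquad h_p=\max_i\Big(\sum_j\omega_{ij}^p\Big)^{2/p},\qquad h=h_2 .
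\]
We call $\omega$ \emph{$d$-regular} if each row has $d$ entries equal to $1/d$. Then $h_p=d^{2/p-2}$ and $h=1/d$. The model of \cite{LNWY} is the \emph{mean-field interaction} $\omega_{ij}=1/N$.

The $\mathbb R^n$-valued state of agent $i$ solves
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_i={}&[Ax_i+Bu_i+\alpha(\omega x)_i+b]dt+[Cx_i+Du_i+\beta(\omega x)_i+\sigma]dW_i\\
&+[C_0x_i+D_0u_i+\beta_0(\omega x)_i+\sigma_0]dW_0,\\
x_i(0)={}&x^0\in\mathbb R^n .
\end{aligned}\right.
\end{equation}
Its remaining cost at time $t$ is
\[
\mathcal J_i(t;u)=\frac12\E_t\Big[\int_t^T\big(\langle Q(x_i-(\omega x)_i),x_i-(\omega x)_i\rangle+\langle Ru_i,u_i\rangle\big)ds+\langle Gx_i(T),x_i(T)\rangle\Big].
\]
The standing assumptions are those of \cite{LNWY}.
\begin{enumerate}
\item[(A1)] The coefficients in \eqref{state} are deterministic, measurable and bounded.
\item[(A2)] $Q,R,G$ are deterministic, measurable, bounded and symmetric, with $Q\ge0$, $G\ge0$ and $R\ge rI$ for some $r>0$.
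\end{enumerate}
\textbf{Problem (I).} Find $u\in(\mathcal U^c)^N$ such that each $u_i$ minimizes $\mathcal J_i(0;\cdot,u_{-i})$ over $\mathcal U^c$.
\medskip

Constants $K$ may change from line to line. They never depend on $N$, $\omega$, the agent, the time or the exponent $p$. We use two standard facts.
\begin{enumerate}
\item[(S)] Suppose $dX=(\mathsf aX+f)ds+\mathsf cX\,dW_i+\mathsf c_0X\,dW_0+\sum_{j=0}^Ng_j\,dW_j$, with bounded $\mathsf a,\mathsf c,\mathsf c_0$. Then, for $t\le t'\le T$,
\[
\E_t\sup_{t\le s\le t'}|X(s)|^2\le K\E_t\Big[|X(t)|^2+\int_t^{t'}\Big(|f|^2+\sum_j|g_j|^2\Big)ds\Big].
\]
\item[(F)] Let $\mathcal K$ be generated by the increments of each $W_j$ on a fixed, possibly empty, interval $I_j$. Then $\E[\int g\,dW_j|\mathcal K]=\int\one_{I_j}\E[g|\mathcal K]\,dW_j$ for adapted square-integrable $g$.
\end{enumerate}

\subsection{Open-loop decentralized strategies}
For a deterministic $\mu\in L^2(0,T;\mathbb R^k)$, define $m$ and the auxiliary state $z_i$ by $m(0)=z_i(0)=x^0$ and
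\begin{align*}
dm={}&[(A+\alpha)m+B\mu+b]dt+[(C_0+\beta_0)m+D_0\mu+\sigma_0]dW_0,\\
dz_i={}&[Az_i+Bu_i+\alpha m+b]dt+[Cz_i+Du_i+\beta m+\sigma]dW_i\\
&+[C_0z_i+D_0u_i+\beta_0m+\sigma_0]dW_0 .
\end{align*}
Put $y_i=z_i-m$, $\bar m=\E m=\hat m$, and
\[
\bar\sigma=(C+\beta)\bar m+D\mu+\sigma,\qquad \bar\sigma_0=(C_0+\beta_0)\bar m+D_0\mu+\sigma_0 .
\]
\textbf{Problem (II).} Minimize, over $u_i\in\mathcal U_i$,
\[
J_i(u_i)=\frac12\E\Big[\int_0^T(\langle Qy_i,y_i\rangle+\langle Ru_i,u_i\rangle)dt+\langle Gz_i(T),z_i(T)\rangle\Big].
\]
By uniform convexity there is a unique minimizer $u_i^\mu$. Let $\mathcal V_t$ be the set of $v\in\mathcal U^c$ that vanish before $t$. Let $z^v$ be the change of $z_i$ when $v$ is added to $u_i$ and $m$ is kept fixed. The first assertion below is the maximum principle of \cite[Theorem 2.1]{LNWY}.

\begin{theorem}\label{open}
Assume \textup{(A1)--(A2)}. A control $u_i\in\mathcal U_i$ equals $u_i^\mu$ if and only if
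\begin{equation}\label{stat}
Ru_i+B^\top\hat Y+D^\top\hat Z+D_0^\top\hat Z_0=0,
\end{equation}
where
\begin{equation}\label{adj}
dY=-[A^\top Y+C^\top Z+C_0^\top Z_0+Qy_i]dt+Z\,dW_i+Z_0\,dW_0,\qquad Y(T)=Gz_i(T).
\end{equation}
In that case, for all $t$ and all $v\in\mathcal V_t$,
\begin{equation}\label{foc}
\E_t\Big[\int_t^T(\langle Qy_i,z^v\rangle+\langle Ru_i,v\rangle)ds+\langle Gz_i(T),z^v(T)\rangle\Big]=0 .
\end{equation}
\end{theorem}
\begin{proof}
Let $g$ be the left side of \eqref{stat}. It\^o's formula for $\langle Y,z^v\rangle$ shows that the left side of \eqref{foc} is $\E_t\int_t^T\langle g,v\rangle ds$. Since $(Y,Z,Z_0)$ depends only on $(W_0,W_i)$, we have $g\in\mathcal U_i$. So $g$ is the gradient of the convex functional $J_i$, and both claims follow.
\end{proof}

We call $\mu$ \emph{consistent} if $\E u_i^\mu=\mu$. By (F), it then follows that $m=\E[z_i|W_0]$. Conversely, the mean control of a solution of the consistency system of \cite{LNWY} is consistent. Thus the next assumption says only that the strategies in \cite[Theorem 2.3]{LNWY} exist.
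\begin{enumerate}
\item[(A3)] A consistent $\mu$ exists. We fix one and write $\bar u_i=u_i^\mu$.
\end{enumerate}
Theorem \ref{feedback}, whose proof does not use Section \ref{s22}, gives a bounded deterministic matrix function $\Theta$ such that
\begin{equation}\label{yhat}
\bar u_i=\mu-\Theta\hat y_i,\qquad d\hat y_i=(A-B\Theta)\hat y_i\,dt+[(C-D\Theta)\hat y_i+\bar\sigma]dW_i,\qquad \hat y_i(0)=0 .
\end{equation}
Besides $V$ from \eqref{V}, we use
\[
V^*=\int_0^T\max\{\rho(C),\rho(C-D\Theta)\}^2dt .
\]
Note that $V^*=V$ if $D=0$.

\subsection{Uniform $\varepsilon$-Nash equilibrium analysis for Problem (I)}\label{s22}
\begin{definition}
For $u\in(\mathcal U^c)^N$, put
\begin{gather*}
\mathcal R_i(t;u)=\esssup_{v\in\mathcal V_t}\big\{\mathcal J_i(t;u)-\mathcal J_i(t;u_i+v,u_{-i})\big\},\\
\mathcal R^*(u)=\max_i\esssup_{t\in[0,T]}\mathcal R_i(t;u),\qquad \mathcal E(u)=\E\,\mathcal R^*(u).
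\end{gather*}
Both essential suprema are least almost sure upper bounds of families of random variables. We call $u$ a \emph{uniform $\varepsilon$-Nash equilibrium} if $\mathcal E(u)\le\varepsilon$.
\end{definition}
The Nash error of \cite{LNWY} is $\max_i\mathcal R_i(0;u)$, which is at most $\mathcal E(u)$. Here is the main result.

\begin{theorem}\label{main}
Assume \textup{(A1)--(A3)}. For every $N$ and $\omega$ we have $\max_i\mathcal R_i(0;\bar u)\le Kh$. For every $\eta>0$ there is $K_\eta$ such that, for all $N$, all $\omega$ and all $2\le p\le h^{-1/2}$,
\begin{equation}\label{mainest}
\|\mathcal R^*(\bar u)\|_{L^{p/2}}\le K_\eta N^{2/p}e^{\eta p}\big(he^{pV}+h_pe^{pV^*}\big).
\end{equation}
As $N\to\infty$, this has the following consequences.
\begin{enumerate}
\item[(i)] For the mean-field interaction, $\mathcal E(\bar u)\le N^{-1}\exp((\sqrt{8V}+o(1))\sqrt{\log N})$.
\item[(ii)] If $h\log N\to0$, then $\mathcal E(\bar u)\le h\exp((\sqrt{8V^*}+o(1))\sqrt{\log N})$.
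\item[(iii)] Let $V>0$ and let $\omega$ be $d$-regular, with $d/\log N\to\infty$ and
\[
\liminf\frac{\log d}{\sqrt{\log N}}\ge\sqrt{2/V}\,(V^*-V).
\]
Then $\mathcal E(\bar u)\le d^{-1}\exp((\sqrt{8V}+o(1))\sqrt{\log N})$.
\end{enumerate}
\end{theorem}

The proof rests on five lemmas. Fix $i$, $t$ and $v\in\mathcal V_t$. Let $x^v=(x_j^v)_j$ be the change of the solution of \eqref{state} when $v$ is added to $u_i$, and put $w_i=\max_l\omega_{li}$.

\begin{lemma}\label{response}
We have $\tn{z^v}_t\le K\|v\|_t$ and
\[
\max_j\tn{x_j^v-\one_{j=i}z^v}_t+\max_j\tn{(\omega x^v)_j}_t\le Kw_i\|v\|_t .
\]
\end{lemma}
\begin{proof}
The first bound is (S). The process $f_j=x_j^v-\one_{j=i}z^v$ starts from $0$. It solves a linear equation whose only input is $(\omega x^v)_j=(\omega f)_j+\omega_{ji}z^v$. Put $\phi(s)=\max_j\E_t\sup_{[t,s]}|f_j|^2$. By (S) and Jensen's inequality, $\phi(s)\le Kw_i^2\|v\|_t^2+K\int_t^s\phi$. Now apply Gronwall's inequality.
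\end{proof}

Expanding the cost gives
\begin{equation}\label{expand}
\begin{gathered}
\mathcal J_i(t;u_i+v,u_{-i})-\mathcal J_i(t;u)=\ell_i(t;u,v)+\tfrac12\mathsf q_i(t;v),\\
r\|v\|_t^2\le\mathsf q_i(t;v)\le K\|v\|_t^2 .
\end{gathered}
\end{equation}
Here $\mathsf q_i$ is quadratic in $v$, and
\begin{equation}\label{ell}
\begin{aligned}
\ell_i(t;u,v)=\E_t\Big[&\int_t^T\big(\langle Q(x_i-(\omega x)_i),x_i^v-(\omega x^v)_i\rangle+\langle Ru_i,v\rangle\big)ds\\
&+\langle Gx_i(T),x_i^v(T)\rangle\Big].
\end{aligned}
\end{equation}
The next lemma removes the past of the common noise from this expression.

\begin{lemma}\label{restart}
The value of \eqref{ell} is unchanged if $x$ is replaced on $[t,T]$ by the solution that starts from $\hat x(t)$ and has the same controls. The same holds for $(z_i,m)$ in \eqref{foc}.
\end{lemma}
\begin{proof}
The two solutions differ by $\Psi(s)(x(t)-\hat x(t))$, where $\Psi$ is the fundamental matrix of \eqref{state} from time $t$. Both $\Psi$ and $x^v$ are measurable for $\mathcal H=\mathcal G_T\vee\sigma(W_0(s)-W_0(t):s\ge t)$, and $\E[x(t)|\mathcal H]=\hat x(t)$. So the difference contributes zero after conditioning on $\mathcal H$. The argument for $(z_i,m)$ is identical.
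\end{proof}

In the rest of this section all agents use $\bar u$. Put $e_j=x_j-z_j$ and $\Delta_j=(\omega x)_j-m$. Then $e_j(0)=0$, $\Delta=\omega y+\omega e$, and
\begin{equation}\label{e}
de_j=(Ae_j+\alpha\Delta_j)dt+(Ce_j+\beta\Delta_j)dW_j+(C_0e_j+\beta_0\Delta_j)dW_0 .
\end{equation}
Define
\[
\Gamma_j=\Big(\sum_l\omega_{jl}^2|\hat y_l|^2\Big)^{1/2},\qquad \Xi=\sqrt h+\max_j|\hat e_j|+\max_j|(\omega\hat y)_j|+\max_j\Gamma_j .
\]

\begin{lemma}\label{path}
For all $i$, $t$ and $v\in\mathcal V_t$, almost surely,
\[
|\ell_i(t;\bar u,v)|\le K\Xi(t)\|v\|_t,\qquad \mathcal R_i(t;\bar u)\le K\Xi(t)^2 .
\]
\end{lemma}
\begin{proof}
By Lemma \ref{restart} we may restart $x,z_j,m$ from $\hat x(t),\hat z_j(t),\bar m(t)$. We keep the same letters. The controls and the processes $\hat y_j$ are unchanged. By (S),
\begin{equation}\label{size}
\tn{\hat y_j}_t+\|\bar u_j\|_t+\tn{z_j}_t+\tn m_t\le K(1+|\hat y_j(t)|).
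\end{equation}
The averages $(\omega\hat y)_l$ and $(\omega y)_l$ both start from $(\omega\hat y)_l(t)$, and
\begin{align*}
d(\omega\hat y)_l={}&(A-B\Theta)(\omega\hat y)_l\,ds+\sum_j\omega_{lj}[(C-D\Theta)\hat y_j+\bar\sigma]dW_j,\\
d(\omega y)_l={}&[A(\omega y)_l-B\Theta(\omega\hat y)_l]ds+[C_0(\omega y)_l-D_0\Theta(\omega\hat y)_l]dW_0\\
&+\sum_j\omega_{lj}[Cz_j+D\bar u_j+\beta m+\sigma]dW_j .
\end{align*}
We have $\sum_j\omega_{lj}^2(1+|\hat y_j(t)|)^2\le2\Xi(t)^2$. Hence \eqref{size} and two applications of (S) give $\tn{(\omega y)_l}_t\le K\Xi(t)$. Gronwall's inequality for \eqref{e}, used as in Lemma \ref{response}, then gives $\tn{e_j}_t+\tn{\Delta_j}_t\le K\Xi(t)$.

Now subtract \eqref{foc} from \eqref{ell}, using $x_i=z_i+e_i$ and $x_i-(\omega x)_i=y_i+e_i-\Delta_i$. Lemma \ref{response} and \eqref{size} yield
\[
|\ell_i(t;\bar u,v)|\le K\big[\Xi(t)+w_i(1+|\hat y_i(t)|)\big]\|v\|_t .
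\]
Since $w_i\le\sqrt h$ and $w_i|\hat y_i|\le\max_l\Gamma_l$, the first claim follows. By \eqref{expand}, the gain from $v$ is at most $K\Xi(t)\|v\|_t-\frac r2\|v\|_t^2\le K\Xi(t)^2$.
\end{proof}

We next need the dependence of moments on their order. Growth of the form $e^{cp^2}$ is familiar from moment Lyapunov exponents \cite{AOP}. The following version gives the constant we need for measurable matrix coefficients.

\begin{lemma}\label{moment}
Let $\mathsf a,\mathsf c\in L^\infty(0,T;\mathbb R^{n\times n})$ and $\eta>0$. There are a constant $K_\eta$ and a bounded measurable $\nu\ge\rho(\mathsf c)^2$, with $\int_0^T\nu\le\int_0^T\rho(\mathsf c)^2+\eta$, for which the following holds. If $p\ge2$ and
\[
dX=(\mathsf aX+f)dt+(\mathsf cX+g)dW_j,\qquad X(0)=0,
\]
with adapted $f,g$, then
\[
\|X(t)\|_{L^p}^2\le K_\eta\,p\int_0^te^{p\int_s^t\nu}\big(\|f(s)\|_{L^p}^2+\|g(s)\|_{L^p}^2\big)ds .
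\]
\end{lemma}
\begin{proof}
Fix $\epsilon>0$ and a real matrix $M$. Rescaling its Jordan form gives a complex matrix $U$ such that $UMU^{-1}$ is the diagonal matrix of eigenvalues plus a matrix of norm at most $\epsilon$. Put $\langle x,x'\rangle_H=\operatorname{Re}\langle Ux,Ux'\rangle$. Since $\rho$ is continuous,
\[
|\langle x,M'x\rangle_H|\le(\rho(M')+2\epsilon)|x|_H^2\qquad\text{for all $M'$ near $M$ and all }x\in\mathbb R^n .
\]
By compactness, finitely many such inner products serve all values of $\mathsf c$. Choose one measurably for each $t$, and change the choice on a set of small measure so that it becomes a step function $H(t)$.

Then $|\langle x,\mathsf c(t)x\rangle_{H(t)}|\le\varrho(t)|x|_{H(t)}^2$. Here $\varrho=\rho(\mathsf c)+2\epsilon$ off the exceptional set. On that set, $\varrho$ is a constant exceeding $\sup\rho(\mathsf c)$ which does not depend on the set. Put $\nu=(1+\epsilon)\varrho^2$. The bound on $\int\nu$ holds if we take first $\epsilon$, and then the exceptional set, small enough.

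On an interval where $H$ is constant, the drift of $|X|_H^p$ is
\begin{align*}
&p|X|_H^{p-2}\Big(\langle X,\mathsf aX+f\rangle_H+\tfrac12|\mathsf cX+g|_H^2\Big)+\tfrac{p(p-2)}2|X|_H^{p-4}\langle X,\mathsf cX+g\rangle_H^2\\
&\qquad\le\tfrac p2|X|_H^{p-2}\Big((p\nu+K_\eta)|X|_H^2+K_\eta p(|f|^2+|g|^2)\Big).
\end{align*}
For $\delta>0$, H\"older's inequality shows that $\phi=(\delta+\E|X|_H^p)^{2/p}$ satisfies
\[
\dot\phi\le(p\nu+K_\eta)\phi+K_\eta p(\|f\|_{L^p}^2+\|g\|_{L^p}^2).
\]
Each of the finitely many jumps of $H$ multiplies $\phi$ by at most a constant independent of $p$. Apply Gronwall's inequality and let $\delta\to0$.
\end{proof}

We also use two classical inequalities for $p\ge2$. A continuous martingale starting at $0$ satisfies $\|\sup|M|\|_{L^p}\le K\sqrt p\,\|\langle M\rangle_T^{1/2}\|_{L^p}$. This is the Burkholder--Davis--Gundy (BDG) inequality, with the constant of \cite{CK}. Independent centered variables satisfy Rosenthal's inequality in the form \cite{JSZ}
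\[
\Big\|\sum_lX_l\Big\|_{L^p}\le Kp\Big[\Big(\sum_l\|X_l\|_{L^2}^2\Big)^{1/2}+\Big(\sum_l\|X_l\|_{L^p}^p\Big)^{1/p}\Big].
\]

\begin{lemma}\label{Xi}
If $2\le p\le h^{-1/2}$, then $\|\sup_t\Xi(t)\|_{L^p}^2$ is bounded by the right side of \eqref{mainest}.
\end{lemma}
\begin{proof}
Constants here may depend on $\eta$. Let $\nu$ and $\nu_*$ be given by Lemma \ref{moment} for $\mathsf c=C$ and $\mathsf c=C-D\Theta$. Put
\[
\Phi(t)=h+h_pe^{p\int_0^t\nu_*},\qquad \bar\Phi=he^{p\int_0^T\nu}+h_pe^{p\int_0^T\max(\nu,\nu_*)} .
\]
The $\hat y_l(t)$ are independent and centered, with $\|\hat y_l(t)\|_{L^2}\le K$ and $\|\hat y_l(t)\|_{L^p}^2\le Kpe^{p\int_0^t\nu_*}$. For independent random signs $\epsilon_l$, Jensen's inequality gives $\|\Gamma_j\|_{L^p}\le\|\sum_l\epsilon_l\omega_{jl}\hat y_l\|_{L^p}$. Rosenthal's inequality therefore yields
\begin{equation}\label{ros}
\|(\omega\hat y)_j(t)\|_{L^p}^2+\|\Gamma_j(t)\|_{L^p}^2\le Kp^3\Phi(t).
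\end{equation}
Multiplication by the inverse fundamental matrix of $A-B\Theta$ turns each $\hat y_l$ into a martingale. So, by Doob's inequality, the suprema in time of $|(\omega\hat y)_j|$ and $\Gamma_j$ have squared $L^p$ norm at most $Kp^3\bar\Phi$.

By (F) and \eqref{e},
\begin{align}
d\hat e_j&=(A\hat e_j+\alpha\hat\Delta_j)dt+(C\hat e_j+\beta\hat\Delta_j)dW_j,\label{ehat}\\
d(\omega\hat e)_l&=[A(\omega\hat e)_l+\alpha(\omega\hat\Delta)_l]dt+\sum_j\omega_{lj}(C\hat e_j+\beta\hat\Delta_j)dW_j .\notag
\end{align}
Put $\mathsf E(t)=\max_j\|\hat e_j(t)\|_{L^p}^2$ and $\mathsf D(t)=\max_j\|\hat\Delta_j(t)\|_{L^p}^2$. The BDG, Minkowski and Gronwall inequalities, applied to the second equation, give
\[
\|(\omega\hat e)_l(t)\|_{L^p}^2\le K\int_0^t\big(\mathsf D+ph(\mathsf E+\mathsf D)\big)ds .
\]
Use $\hat\Delta=\omega\hat y+\omega\hat e$, \eqref{ros} and $ph\le1$. Since $\Phi$ is nondecreasing, Gronwall's inequality gives
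\[
\mathsf D(t)\le Kp^3\Phi(t)+Kph\int_0^t\mathsf E\,ds .
\]
Put $\mathsf E^\circ(t)=e^{-p\int_0^t\nu}\mathsf E(t)$. Lemma \ref{moment} for \eqref{ehat}, together with $\nu\ge0$, gives
\[
\mathsf E^\circ(t)\le Kp\int_0^te^{-p\int_0^s\nu}\mathsf D(s)ds\le Kp^4\Big(h+h_pe^{p\int_0^T(\nu_*-\nu)^+}\Big)+Kp^2h\int_0^t\mathsf E^\circ ds .
\]
As $p^2h\le1$, we obtain $\mathsf E+\mathsf D\le Kp^4\bar\Phi$. The BDG inequality for \eqref{ehat} then gives $\|\sup_t|\hat e_j|\|_{L^p}^2\le Kp^5\bar\Phi$.

Finally, $\|\max_j|X_j|\|_{L^p}\le N^{1/p}\max_j\|X_j\|_{L^p}$, so $\|\sup\Xi\|_{L^p}^2\le KN^{2/p}p^5\bar\Phi$. We have $\int\nu\le V+\eta$, $\int\max(\nu,\nu_*)\le V^*+2\eta$ and $p^5\le Ke^{\eta p}$. Replacing $\eta$ by $\eta/3$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\Xi(0)=\sqrt h$, Lemma \ref{path} gives the bound at time $0$. Together with Lemma \ref{Xi}, it gives \eqref{mainest}.

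Take $p=\theta\sqrt{\log N}$ with $\theta>0$ fixed, which is allowed for large $N$ when $h\log N\to0$. Then
\[
N^{2/p}e^{pV}=\exp\big((2/\theta+\theta V)\sqrt{\log N}\big),\qquad \inf_{\theta>0}(2/\theta+\theta V)=\sqrt{8V}.
\]
In (i), $h_p/h=N^{2/p-1}$, so the second term of \eqref{mainest} is negligible. In (ii), use $h_p\le h$ and $V\le V^*$. In (iii), take $\theta=\sqrt{2/V}$. The ratio of the second term to the first is then
\[
\exp\big(p(V^*-V)-(1-2/p)\log d\big)\le e^{o(\sqrt{\log N})}.
\]
In each case the claim follows because $\eta$ is arbitrary.
\end{proof}

\begin{remark}\label{additive}
Consider the mean-field interaction. If all the games are built on one sequence of Brownian motions, then almost surely $\mathcal R^*(\bar u)\le N^{-1}e^{K\sqrt{\log N}}$ for all large $N$. This follows from \eqref{mainest} with $p=\sqrt{\log N}$, Markov's inequality and the Borel--Cantelli lemma.

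If $C=\beta=0$, or if $\alpha=\beta=0$, none of the variables in $\Xi$ depends on $j$. The proof with $p=2$ then gives $\mathcal E(\bar u)=O(1/N)$.
\end{remark}

\section{Feedback Decentralized Strategies}\label{s3}
Consider the equations
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot L+LA+A^\top L+C^\top LC+C_0^\top LC_0+Q=0,\\
&\dot P+PA+A^\top P+C^\top PC+C_0^\top LC_0+Q-S^\top\Sigma^{-1}S=0,\\
&\dot\Lambda+\Lambda(A+\alpha)+A^\top\Lambda+C^\top L(C+\beta)+C_0^\top\Lambda(C_0+\beta_0)=0,\\
&L(T)=P(T)=\Lambda(T)=G,
\end{aligned}\right.
\end{equation}
with the notation
\begin{align*}
S&=B^\top P+D^\top PC+D_0^\top LC_0,&\Sigma&=R+D^\top PD+D_0^\top LD_0,\\
\Theta&=\Sigma^{-1}S,&\bar\Sigma&=R+D^\top PD+D_0^\top\Lambda D_0 .
\end{align*}
The equation for $\Lambda$ is linear. The pair $(L,P)$ comes from the single-agent problem with partial information, solved by Li, Wang, Xiong and Zhang.

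\begin{lemma}[{\cite[Lemmas 2, 3 and the proof of Theorem 1]{LWXZ}}]\label{LP}
Under \textup{(A1)--(A2)}, the first two equations of \eqref{ric} have unique continuous solutions $L,P\ge0$. Let $v\in\mathcal U_i$ and
\[
dz=(Az+Bv)ds+(Cz+Dv)dW_i+(C_0z+D_0v)dW_0,\qquad z(t)=a\in\mathbb R^n .
\]
The cost $\E[\int_t^T(\langle Qz,z\rangle+\langle Rv,v\rangle)ds+\langle Gz(T),z(T)\rangle]$ equals $\langle L(t)a,a\rangle$ for $v=0$. Its minimum is $\langle P(t)a,a\rangle$, attained by the feedback $v=-\Theta\hat z$.
\end{lemma}

\begin{theorem}\label{feedback}
Assume \textup{(A1)--(A2)}. For $\mu\in L^2(0,T;\mathbb R^k)$, define $\varphi$ and $\mathsf g$ by the linear system
\begin{equation}\label{phi}
\begin{gathered}
\dot\varphi+A^\top\varphi+C^\top P\bar\sigma+C_0^\top\Lambda\bar\sigma_0=\Theta^\top\mathsf g,\qquad\varphi(T)=G\bar m(T),\\
\mathsf g=R\mu+B^\top\varphi+D^\top P\bar\sigma+D_0^\top\Lambda\bar\sigma_0 .
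\end{gathered}
\end{equation}
Then
\begin{equation}\label{umu}
u_i^\mu=\mu-\Theta\hat y_i-\Sigma^{-1}\mathsf g .
\end{equation}
Moreover, $\mu$ is consistent if and only if there is a solution $(\bar m,\varphi)$ of
\begin{equation}\label{cc}
\left\{\begin{aligned}
&\dot{\bar m}=(A+\alpha)\bar m+B\mu+b,&&\bar m(0)=x^0,\\
&\dot\varphi=-A^\top\varphi-C^\top P\bar\sigma-C_0^\top\Lambda\bar\sigma_0,&&\varphi(T)=G\bar m(T),\\
&R\mu+B^\top\varphi+D^\top P\bar\sigma+D_0^\top\Lambda\bar\sigma_0=0 .
\end{aligned}\right.
\end{equation}
In that case \eqref{yhat} holds.
\end{theorem}
\begin{proof}
Drop the index from $y_i$. For $u_i\in\mathcal U_i$, put $v=u_i-\mu$, $\tilde y=y-\hat y$ and $\tilde m=m-\bar m$. By (F),
\begin{align*}
d\hat y&=(A\hat y+Bv)dt+(C\hat y+Dv+\bar\sigma)dW_i,\\
d\tilde y&=A\tilde y\,dt+(C\tilde y+(C+\beta)\tilde m)dW_i+(C_0y+D_0v)dW_0,\\
d\tilde m&=(A+\alpha)\tilde m\,dt+((C_0+\beta_0)\tilde m+\bar\sigma_0)dW_0 .
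\end{align*}
The first equation shows that $v=-\Theta\hat y-\Sigma^{-1}\mathsf g$ defines a control in $\mathcal U_i$. For this control, let $Y=L\tilde y+\Lambda\tilde m+P\hat y+\varphi$. Then $Y(T)=Gz_i(T)$, and the diffusion coefficients of $Y$ are
\begin{align*}
Z&=L(C\tilde y+(C+\beta)\tilde m)+P(C\hat y+Dv+\bar\sigma),\\
Z_0&=L(C_0y+D_0v)+\Lambda((C_0+\beta_0)\tilde m+\bar\sigma_0).
\end{align*}
Add $A^\top Y+C^\top Z+C_0^\top Z_0+Qy$ to the drift of $Y$. The coefficients of $\tilde y$ and $\tilde m$ vanish by the equations for $L$ and $\Lambda$. By the equations for $P$ and $\varphi$, the rest is $S^\top(\Theta\hat y+v)+\Theta^\top\mathsf g=0$. Thus \eqref{adj} holds. The left side of \eqref{stat} is $\Sigma v+S\hat y+\mathsf g=0$, which proves \eqref{umu}.

If $\E v=0$, then $\E\hat y=0$ and hence $\mathsf g=0$. If $\mathsf g=0$, then $\E\hat y$ solves a homogeneous linear equation starting from $0$, so $\E v=0$. Finally, \eqref{phi} with $\mathsf g=0$ is \eqref{cc}.
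\end{proof}

\begin{remark}
The Riccati equation in \cite[Theorem 3.1]{LNWY} has $P$ where the second equation of \eqref{ric} has $L$. The resulting feedback is not optimal in general. Take $n=k=1$ and $B=D_0=R=G=x^0=1$, with all other data zero. Then $J_i(u)=\frac12\E[2\int u^2+(1+\int u)^2]$, whose minimizer is the constant $-1/(2+T)$. The formula of \cite{LNWY} gives $u=-P\hat z/(1+P)$ with $\dot P=P^2/(1+P)$ and $P(T)=1$. There $P\hat z$ is a nonzero constant, so $u$ is not constant. The open-loop strategies of \cite[Section 2]{LNWY} are not affected.
\end{remark}

\begin{theorem}\label{solv}
Assume \textup{(A1)--(A2)}, $\beta=\beta_0=0$, and $\alpha=\delta I$ for a bounded scalar function $\delta$. Then $\bar\Sigma\ge R$, and there is exactly one consistent $\mu$.
\end{theorem}
\begin{proof}
Now $\Lambda$ solves a Lyapunov equation with drift matrix $A+\delta I/2$, source $C^\top LC\ge0$ and terminal value $G\ge0$. So $\Lambda$ is symmetric and nonnegative, and $\bar\Sigma\ge R$. Put $\chi(t)=\exp\int_t^T\delta$ and consider
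\[
\mu\longmapsto\frac12\int_0^T\chi\big(\langle R\mu,\mu\rangle+\langle P\bar\sigma,\bar\sigma\rangle+\langle\Lambda\bar\sigma_0,\bar\sigma_0\rangle\big)dt+\frac12\langle G\bar m(T),\bar m(T)\rangle .
\]
This functional is uniformly convex on $L^2$, so it has exactly one critical point. Its optimality system is \eqref{cc}, with adjoint variable $\chi\varphi$.
\end{proof}

\section{Optimality of the Rate}\label{s4}
The lower bound uses the following assumption. In (a), the last equation of \eqref{cc} shows that $\mu$ and $\bar\sigma$ are continuous.
\begin{enumerate}
\item[(A4)]
\begin{enumerate}
\item[(a)] All coefficients are constant, $\bar\Sigma(t)$ is invertible for all $t\in[0,T]$, and $L(t)-P(t)>0$ for $t<T$.
\item[(b)] $C$ has $n$ distinct eigenvalues, and $\rho:=\rho(C)>0$.
\item[(c)] There are an eigenvalue $\gamma$ with $|\operatorname{Re}\gamma|=\rho$ and a row vector $\zeta$ with $\zeta C=\gamma\zeta$ such that either $\zeta\beta\bar\sigma(0)\ne0$, or else $\beta=0$ and $\zeta\alpha\bar\sigma(0)\ne0$.
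\end{enumerate}
\end{enumerate}
By Lemma \ref{LP}, the inequality $L>P$ says that control is useful from every nonzero state. Condition (c) says that the noise of the other agents reaches the most unstable direction of $C$. Under (A4), $V=\rho^2T$.

\begin{theorem}\label{lower}
Assume \textup{(A1)--(A4)}. Let $\omega$ be $d$-regular with $d/\log N\to\infty$. Let $u=u^N\in\prod_j\mathcal U_j$ satisfy $\max_j\|u_j-\bar u_j\|_0\to0$. Then
\[
\mathcal E(u)\ge d^{-1}\exp\big((\sqrt{8V}-o(1))\sqrt{\log N}\big).
\]
\end{theorem}

Write $\mathcal E_{\min}=\inf\{\mathcal E(u):u\in\prod_j\mathcal U_j\}$.

\begin{theorem}\label{sharp}
Assume \textup{(A1)--(A4)}.
\begin{enumerate}
\item[(i)] For the mean-field interaction, if the consistent $\mu$ is unique, then both $\mathcal E(\bar u)$ and $\mathcal E_{\min}$ are equal to
\[
N^{-1}\exp\big((\sqrt{8V}+o(1))\sqrt{\log N}\big).
\]
\item[(ii)] Let $\omega$ be $d$-regular, with $d/\log N\to\infty$ and $\log d/\sqrt{\log N}\to\theta\in[0,\infty]$. If $\theta>\sqrt{8V}$ and $V^*\le3V$, then $\mathcal E(\bar u)\to0$. If $\theta<\sqrt{8V}$, then $\mathcal E(\bar u)\to\infty$. If $\theta<\sqrt{8V}$ and $T\le T_0$, with $T_0$ as in Lemma \ref{stable}, then also $\liminf\mathcal E_{\min}>0$.
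\end{enumerate}
\end{theorem}

We shall correlate the first variation of agent $i$ with the early noise of its neighbors. This removes the control of agent $i$, however large it is on rare events. The probability of a large amplification is then estimated by the classical exponential change of measure.

In the next two lemmas we work under the hypotheses of Theorem \ref{lower}. Fix $0<t_1<t_2<T$ and $\epsilon\in(0,1)$, and put $\tau=t_2-t_1$. Define $\lambda\in\mathbb R$ by
\[
\lambda^2\tau/2=(1-\epsilon)\log N,\qquad\lambda\operatorname{Re}\gamma=|\lambda|\rho .
\]
Constants $c,K>0$ may now depend on $t_1,t_2,\epsilon$. All estimates are uniform in $i$.

For agent $i$, let $\mathcal N=\{j\ne i:\omega_{ij}=1/d\}$, which has $d$ or $d-1$ elements, and let $\xi_i=\sum_{j\in\mathcal N}W_j(t_1)$. Let $\mathcal K_i$ be generated by the increments of $W_i$ on $[t_1,t_2]$. Let $\mathbb Q$ have density $\exp(\lambda(W_i(t_2)-W_i(t_1))-\lambda^2\tau/2)$. For $t\le t_2$, define
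\[
X_j(t)=\E[\xi_ix_j(t)|\mathcal K_i],\qquad F_j(t)=\E^{\mathbb Q}X_j(t).
\]

\begin{lemma}\label{amp}
For each sufficiently small $t_1$ and all large $N$,
\[
|F_i(t_2)|\ge ce^{|\lambda|\rho\tau},\qquad\max_{j\ne i}|F_j(t_2)|=o(|F_i(t_2)|),\qquad\max_j\E^{\mathbb Q}|X_j(t_2)|^2\le e^{K|\lambda|}.
\]
\end{lemma}
\begin{proof}
Because the controls are decentralized,
\[
U_j(t):=\E[\xi_iu_j(t)|\mathcal K_i]=\one_{j\in\mathcal N}\,\E[W_j(t_1)u_j(t)].
\]
So $U_j$ is deterministic, $U_i=0$, and $|U_j(t)|^2\le t\,\E|u_j(t)|^2$.

\emph{Step 1: the interval $[0,t_1]$.} Here $X_j=F_j=\E[\sum_{l\in\mathcal N}W_l(t)x_j(t)]$. The product rule gives $F_j(0)=0$ and
\begin{equation}\label{F1}
\dot F_j=AF_j+\alpha(\omega F)_j+BU_j+\one_{j\in\mathcal N}\,\E[Cx_j+Du_j+\beta(\omega x)_j+\sigma].
\end{equation}
In particular $\max_j|F_j(t_1)|\le K$.

Suppose first that $u=\bar u$. Then $\E x_j=\bar m$, the last expectation is $\bar\sigma(t)$, and $U_j=O(\sqrt t)$. Hence $F_j(t)=\one_{j\in\mathcal N}\bar\sigma(0)t+o(t)$ as $t\to0$, uniformly in $N$ and $j$. It follows that
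\[
(\omega F)_i(t)=\frac{|\mathcal N|}d\bar\sigma(0)t+o(t),\qquad F_i(t)=\frac{|\mathcal N|}{2d}\alpha\bar\sigma(0)t^2+o(t^2).
\]
By (A4)(c), for each sufficiently small $t_1$,
\begin{equation}\label{seed}
|\zeta F_i(t_1)+\gamma^{-1}\zeta\beta(\omega F)_i(t_1)|\ge c .
\end{equation}
By \eqref{F1} and Gronwall's inequality, replacing $\bar u$ by $u$ changes each $F_j(t_1)$ by at most $K\max_l\|u_l-\bar u_l\|_0$. So \eqref{seed} also holds for $u$ when $N$ is large.

\emph{Step 2: the interval $[t_1,t_2]$.} The variable $\xi_i$ is centered, known at time $t_1$, and independent of $\mathcal K_i$. Multiply \eqref{state} by a truncation of $\xi_i$, apply (F), and remove the truncation by the conditional Cauchy--Schwarz inequality. This gives
\[
dX_j=[AX_j+\alpha(\omega X)_j+BU_j]dt+\one_{j=i}[CX_i+\beta(\omega X)_i]dW_i .
\]
Under $\mathbb Q$, the process $W_i$ has drift $\lambda$ on this interval. It\^o's formula for $|X_j|^2$ and Gronwall's inequality give the third claim. Taking expectations gives
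\begin{equation}\label{F2}
\begin{aligned}
\dot F_i&=(A+\lambda C)F_i+(\alpha+\lambda\beta)(\omega F)_i,\\
\dot F_j&=AF_j+\alpha(\omega F)_j+BU_j\qquad(j\ne i).
\end{aligned}
\end{equation}
Let $\mathsf M=\sup_{0\le s\le\tau}e^{-|\lambda|\rho s}|F_i(t_1+s)|$. Since $\omega_{li}\le1/d$, the equations for $j\ne i$ give
\begin{equation}\label{others}
\max_{j\ne i}|F_j(t_1+s)|+\max_l|(\omega F)_l(t_1+s)|\le K+K\mathsf Md^{-1}e^{|\lambda|\rho s}.
\end{equation}
The eigenvalues of $C$ are simple. So the eigenvalues and suitably normalized eigenvectors of $C+A/\lambda$ differ from those of $C$ by $O(1/|\lambda|)$, and $|e^{(A+\lambda C)s}|\le Ke^{|\lambda|\rho s}$ for $0\le s\le\tau$. Variation of constants in \eqref{F2} now gives $\mathsf M\le K+K\mathsf M|\lambda|/d$. As $|\lambda|/d\to0$, we get $\mathsf M\le K$. Then \eqref{F2} and \eqref{others} imply
\[
|(\omega F)_i(t_1+s)-(\omega F)_i(t_1)|\le K\big(\sqrt s+d^{-1}e^{|\lambda|\rho s}\big).
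\]
Choose $\zeta_\lambda=\zeta+O(1/|\lambda|)$ and $\gamma_\lambda=\lambda\gamma+O(1)$ with $\zeta_\lambda(A+\lambda C)=\gamma_\lambda\zeta_\lambda$. Then
\begin{align*}
e^{-\gamma_\lambda\tau}\zeta_\lambda F_i(t_2)&=\zeta_\lambda F_i(t_1)+\int_0^\tau e^{-\gamma_\lambda s}\zeta_\lambda(\alpha+\lambda\beta)(\omega F)_i(t_1+s)ds\\
&=\zeta F_i(t_1)+\gamma^{-1}\zeta\beta(\omega F)_i(t_1)+O\big(|\lambda|^{-1/2}+|\lambda|/d\big).
\end{align*}
The first claim follows from \eqref{seed}, and the second from \eqref{others}.
\end{proof}

\begin{lemma}\label{tail}
For $t_1$ as above and large $N$, each agent $i$ has a deviation $v_i\in\mathcal V_{t_2}$ with $\|v_i\|_{t_2}\le K$ such that $\Upsilon_i=\E[\xi_i\,\ell_i(t_2;u,v_i)|\mathcal K_i]$ satisfies
\[
\mathbb P\big(|\Upsilon_i|\ge ce^{|\lambda|\rho\tau}\big)\ge1/N .
\]
\end{lemma}
\begin{proof}
Put $a=F_i(t_2)/|F_i(t_2)|$. Let $v=v_i$ be the minimizer in Lemma \ref{LP} from $(t_2,a)$. It depends only on the increments of $W_i$ after $t_2$, and $\|v\|_{t_2}\le K$. Let $\Psi_i$ be the fundamental matrix, from time $t_2$, of the equation in that lemma, and put
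\[
\mathsf b=\E\Big[\int_{t_2}^T\langle Q\Psi_ia,z^v\rangle ds+\langle G\Psi_i(T)a,z^v(T)\rangle\Big].
\]
The cost of $sv$ has the form $\langle L(t_2)a,a\rangle+2s\mathsf b+s^2\mathsf b'$. It attains its minimum $\langle P(t_2)a,a\rangle$ at $s=1$. Therefore
\[
\mathsf b=-\langle(L-P)(t_2)a,a\rangle\le-c .
\]

By Lemma \ref{restart} and superposition,
\[
\ell_i(t_2;u,v)=\mathcal L(\hat x(t_2))+\vartheta_0+\sum_{j=1}^N\vartheta_j .
\]
The three terms come from the initial value at $t_2$, from $(b,\sigma,\sigma_0)$, and from the controls $u_j\one_{[t_2,T]}$. Both $v$ and $x^v$ depend only on increments after $t_2$. Hence $\mathcal L$ is a deterministic linear form, $\vartheta_0$ is a constant, and $\vartheta_j$ is $\mathcal F^{W_j}_{t_2}$-measurable. Consequently, for $j\ge1$,
\[
\E[\xi_i\vartheta_j|\mathcal K_i]=\one_{j\in\mathcal N}\,\E[W_j(t_1)\vartheta_j].
\]
For $j\ne i$, Lemma \ref{response} applied to agent $j$ gives $|\vartheta_j|\le Kd^{-1}\|u_j\|_{t_2}$. Since $|\mathcal N|\le d$,
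\[
|\Upsilon_i-\mathcal L(X(t_2))|\le K .
\]

To estimate $\mathcal L$, let $x'$ solve \eqref{state} on $[t_2,T]$ from a deterministic family $f$, with zero controls and $b=\sigma=\sigma_0=0$. The proof of Lemma \ref{response} gives
\[
\max_j\tn{x'_j-\one_{j=i}\Psi_if_i}_{t_2}+\max_j\tn{(\omega x')_j}_{t_2}\le K\Big(\max_{j\ne i}|f_j|+|f_i|/d\Big).
\]
Thus $|\mathcal L(f)|\le K\max_j|f_j|$, which means that $\mathcal L(f)=\sum_j\langle l_j,f_j\rangle$ with $\sum_j|l_j|\le K$. Together with Lemmas \ref{response} and \ref{amp}, the same estimate gives $\mathcal L(F(t_2))=|F_i(t_2)|(\mathsf b+o(1))$. Lemma \ref{amp} and Minkowski's inequality now yield
\[
|\E^{\mathbb Q}\Upsilon_i|\ge2ce^{|\lambda|\rho\tau},\qquad\E^{\mathbb Q}\Upsilon_i^2\le e^{K|\lambda|}.
\]
By the Paley--Zygmund inequality, $\mathsf B=\{|\Upsilon_i|\ge ce^{|\lambda|\rho\tau}\}$ has $\mathbb Q(\mathsf B)\ge e^{-K|\lambda|}=N^{-o(1)}$. With $q=1+\epsilon$, H\"older's inequality gives $\mathbb Q(\mathsf B)\le\mathbb P(\mathsf B)^{1-1/q}e^{(q-1)\lambda^2\tau/2}$. Hence
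\[
\mathbb P(\mathsf B)\ge\mathbb Q(\mathsf B)^{q/(q-1)}e^{-q\lambda^2\tau/2}\ge N^{-1+\epsilon^2-o(1)}\ge1/N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Write $\ell_i=\ell_i(t_2;u,v_i)$. It is $\mathcal G_{t_2}$-measurable and square-integrable. Let $K'$ be a constant bounding $\mathsf q_i(t_2;v_i)$. By \eqref{expand}, the deviation $-\ell_iv_i/K'\in\mathcal V_{t_2}$ gains at least $\ell_i^2/(2K')$. Thus $|\ell_i|\le K\sqrt{\mathcal R^*(u)}$.

Since $\mathcal K_i$ has no atoms, we can choose $\mathsf B_i\in\mathcal K_i$ of probability exactly $1/N$ inside the event of Lemma \ref{tail}. These events are independent of each other and of $(\xi_i)_i$. Therefore
\[
\E\Big(\sum_i\one_{\mathsf B_i}|\xi_i|\Big)^2\le t_1d\;\E\Big(\sum_i\one_{\mathsf B_i}\Big)^2\le2t_1d .
\]
It follows that
\[
ce^{|\lambda|\rho\tau}\le\sum_i\E[\one_{\mathsf B_i}|\Upsilon_i|]\le K\,\E\Big[\sqrt{\mathcal R^*(u)}\sum_i\one_{\mathsf B_i}|\xi_i|\Big]\le K\sqrt{d\,\mathcal E(u)} .
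\]
Hence $\liminf\log(d\,\mathcal E(u))/\sqrt{\log N}\ge\sqrt{8(1-\epsilon)\rho^2\tau}$. Let $t_1\to0$, $t_2\to T$ and $\epsilon\to0$.
\end{proof}

It remains to show that a profile with small error must be close to $\bar u$.

\begin{lemma}\label{stable}
Assume \textup{(A1)--(A3)}. There is $T_0>0$, depending only on the dimensions, $r$ and the bounds on the coefficients, with the following property. Suppose that either
\begin{enumerate}
\item[(a)] the interaction is mean-field, $\bar\Sigma^{-1}$ is bounded, and the consistent $\mu$ is unique; or
\item[(b)] $\omega$ is arbitrary and $T\le T_0$.
\end{enumerate}
Then, for large $N$, every $u\in\prod_j\mathcal U_j$ satisfies $\max_j\|u_j-\bar u_j\|_0^2\le K(\mathcal E(u)+h)$.
\end{lemma}
\begin{proof}
Put $v_j=u_j-\bar u_j$, $\mathsf v=\max_j\|v_j\|_0$ and $\varepsilon=\sqrt{\mathcal E(u)+h}$. For $\phi\in\mathcal U^c$, optimizing \eqref{expand} over multiples of $\phi$ gives $|\ell_i(0;u,\phi)|\le K\sqrt{\mathcal E(u)}\|\phi\|_0$. With Lemma \ref{path}, we obtain
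\[
|\ell_i'(\phi)|\le K\varepsilon\|\phi\|_0,\qquad\text{where }\ell_i'(\phi)=\ell_i(0;u,\phi)-\ell_i(0;\bar u,\phi).
\]
By linearity, $\ell_i'$ is the first variation at the profile $(v_j)_j$ in the homogeneous game $x^0=b=\sigma=\sigma_0=0$. We work in that game for the rest of the proof.

(a) Put $\mu'=N^{-1}\sum_j\E v_j$, and define $m$, $z_i$ and $J_i$ from $\mu'$. By independence, $\|N^{-1}\sum_jv_j-\mu'\|_0\le\mathsf v/\sqrt N$. The averaged individual noise in \eqref{state} has expected quadratic variation at most $K\mathsf v^2/N$. So (S) gives
\[
\tn{(\omega x)_i-m}_0+\tn{x_i-z_i}_0\le K\mathsf v/\sqrt N .
\]
By Lemma \ref{response}, the gradient of $J_i$ at $v_i$ therefore has norm at most $K\varepsilon'$, where $\varepsilon'=\varepsilon+\mathsf v/\sqrt N$. Uniform convexity gives $\|v_i-u_i^{\mu'}\|_0\le K\varepsilon'$. Taking expectations and averaging over $i$, we get
\[
\|\mathcal T\mu'\|_0\le K\varepsilon',\qquad\text{where }\mathcal T\mu'=\mu'-\E u_i^{\mu'} .
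\]
By \eqref{phi} and \eqref{umu}, $\mathcal T\mu'$ equals $\Sigma^{-1}\bar\Sigma\mu'$ plus bounded matrix functions times $\bar m$, $\varphi$ and $\E\hat y_i$. These three functions depend boundedly on $\mu'$ in the $H^1$ norm. So $\mathcal T$ is an invertible operator on $L^2$ plus a compact one.

It is also injective, because adding an element of its kernel to $\mu$ gives a consistent function for the original game. By the Fredholm alternative, $\|\mu'\|_0\le K\varepsilon'$. Hence $\mathsf v\le K\varepsilon+K\mathsf v/\sqrt N$, which is the claim for large $N$.

(b) Let $T\le1$, and let $x'$ be the states generated by the controls $v_j$ with $j\ne i$. Then $\max_j\tn{x'_j}_0\le K\mathsf v$. The only input of $x_i'$ is $(\omega x')_i$, so (S) gives $\tn{x_i'}_0\le K\sqrt T\,\mathsf v$. By \eqref{ell},
\[
\ell_i'(v_i)\ge\mathsf q_i(0;v_i)-K_1\sqrt T\,\mathsf v\|v_i\|_0,
\]
where $K_1$ depends only on the dimensions and the bounds on the coefficients. Thus $r\mathsf v\le K\varepsilon+K_1\sqrt T\,\mathsf v$. Take $T_0=\min\{1,r^2/(4K_1^2)\}$.
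\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(i) The upper bound is Theorem \ref{main}(i). Choose decentralized $u^N$ with $\mathcal E(u^N)\le\mathcal E_{\min}+N^{-2}$. Then $\mathcal E(u^N)\to0$. By Lemma \ref{stable}(a), Theorem \ref{lower} applies to $u^N$ with $d=N$.

(ii) If $V^*\le3V$, then $\sqrt{2/V}(V^*-V)\le\sqrt{8V}$, so Theorem \ref{main}(iii) gives the first claim. Theorem \ref{lower} with $u=\bar u$ gives the second. Suppose that $\theta<\sqrt{8V}$, $T\le T_0$, and $\mathcal E(u^N)\to0$ along a subsequence of decentralized profiles. Lemma \ref{stable}(b) and Theorem \ref{lower} then give $\mathcal E(u^N)\to\infty$ along that subsequence, a contradiction.
\end{proof}

\begin{remark}
The lower bounds concern the expectation of $\mathcal R^*$ and are proved only under (A4). When $V^*>3V$, we do not determine the threshold constant. In that case we have shown that $\mathcal E(\bar u)\to\infty$ for $\theta<\sqrt{8V}$ and that $\mathcal E(\bar u)\to0$ for $\theta>\sqrt{8V^*}$.
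\end{remark}

\section{Application in a Network Security Model}\label{s5}
In the model of \cite[Section 4]{LNWY}, the scalar $x_i$ is the security level of user $i$, and $u_i$ is its investment. With an interaction matrix describing the contacts of each user, the state equation is
\[
dx_i=[Ax_i+Bu_i+\delta(\omega x)_i+b]dt+[Cx_i+Du_i+\sigma]dW_i+[D_0u_i+\sigma_0]dW_0 .
\]
All coefficients are constant, with $Q,G\ge0$ and $R>0$. By Theorem \ref{solv}, there is a unique consistent $\mu$ for every horizon, and $\bar\Sigma>0$. So Theorem \ref{main} always applies, with $V=C^2T$.

By \eqref{ric},
\[
\frac d{dt}(L-P)+(2A+C^2)(L-P)+S^2/\Sigma=0,\qquad(L-P)(T)=0,
\]
and $S(T)=G(B+CD)$. Hence (A4) holds as soon as
\[
C\,\delta\,G\,(B+CD)\,\big(Cx^0+D\mu(0)+\sigma\big)\ne0 .
\]
Under this condition, when $\omega_{ij}=1/N$, the least uniform Nash error of decentralized investment plans is
\[
N^{-1}\exp\big((|C|\sqrt{8T}+o(1))\sqrt{\log N}\big),
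\]
and the plans \eqref{yhat} attain this rate.

Finally, let $D=0$, so that the condition reads $BC\delta G(Cx^0+\sigma)\ne0$, and let each user have $d$ equally weighted contacts. Theorems \ref{main} and \ref{lower} give
\[
\mathcal E(\bar u)=d^{-1}\exp\big((|C|\sqrt{8T}+o(1))\sqrt{\log N}\big)\qquad\text{whenever }d/\log N\to\infty .
\]
For example, with $d=\lceil(\log N)^{100}\rceil$, the usual Nash error tends to zero, while the expected largest incentive to abandon the plan tends to infinity. With $d=\lceil N^{1/100}\rceil$, both tend to zero.

\end{document}
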